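# Higher-Order Causal Mechanisms as Margins of Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order additive noise models use directed hyperedges to record which causes interact, and these hyperedges are identifiable when all variables are observed. We ask whether a hyperedge can instead be the trace of unrecorded variables with simpler mechanisms. Without noise, the Kolmogorov–Arnold theorem says that it can. In a causal model, however, each hidden variable has its own noise, and the whole output distribution must be reproduced. For Gaussian noise, we show that every continuous mechanism is reproduced exactly by three hidden variables and hyperedges with at most two parents. We next show that every real-analytic mechanism on a $d$-dimensional box is exactly the margin of a causal additive model (CAM) with $5d+3$ hidden variables. We finally determine which mechanisms on a compact domain reduce to a CAM: they are precisely the analytic functions of finitely many continuous one-variable features. The maximum of two causes does not reduce, and neither does a generic smooth mechanism.

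## 1 Introduction

Additive noise models (ANMs) make causal directions identifiable by requiring each variable to be a function of its parents plus independent noise (Hoyer et al., 2008; Peters et al., 2014). The causal additive model (CAM) also requires Gaussian noise and mechanisms that are sums of one-variable terms (Bühlmann et al., 2014). Enouen et al. (2025) interpolate between the two with directed acyclic hypergraphs (HDAGs). Assuming causal sufficiency, they show that the hyperedges are identifiable whenever the DAG is. In their classical setting, they also remark that hypergraph structure is hard to imitate with latent variables.

This raises the question of whether a hyperedge belongs to the mechanism or only to the list of recorded variables. For example,
$$x_1x_2=\tfrac14(x_1+x_2)^2-\tfrac14(x_1-x_2)^2$$
replaces a hyperedge by two intermediate variables. Kolmogorov (1957) and Arnold (1957) showed that a similar replacement exists for every continuous function on a cube. Once the two intermediate variables have their own noise, however, the output is neither Gaussian nor homoscedastic. One might therefore expect a Gaussian residual of constant variance to certify the hyperedge. We show that it often does not, even with unlimited interventional data.

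The closest earlier results concern noiseless intermediate variables, finite state spaces, or approximation. Rommens et al. (2026) discuss exact emulation of higher-order rules by pairwise models. Dzhenzher and Freedman (2025) and a later preprint (arXiv:2612.34238) study the stability of the Kolmogorov–Arnold representation under perturbation. On finite state spaces, pairwise models with hidden units approximate higher-order models (Sutskever and Hinton, 2008; Montúfar and Rauh, 2017). Lou et al. (2025) approximately convert a Gaussian observation into a sample from another family. In causal discovery, Cai et al. (2019) observe that hidden mediators generally destroy the ANM form, and Maeda and Shimizu (2021) study CAMs with hidden variables. To our knowledge, the ANMs that are exact margins of lower-order models have not been determined.

Our contributions are as follows:

1. We prove that hidden variables reduce every continuous Gaussian ANM to an HDAG of order two, preserving all observational and interventional distributions.
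2. We prove a Kolmogorov–Arnold theorem with Gaussian noise at every node. It holds for analytic functions, is exact in distribution, and uses a number of hidden nodes that depends only on the dimension.
3. We characterize the mechanisms on compact domains, and the polynomials on $\mathbb R^d$, that reduce to a CAM.

## 2 Hypergraphs with Hidden Nodes

Throughout, the letter $\varepsilon$, with any decoration, denotes independent standard Gaussian noise. We fix an arbitrary $\sigma>0$ and study one mechanism $Y=f(X_1,\dots,X_d)+\sigma\varepsilon$ at a time. A *box* is a product of compact intervals of positive length, and *smooth* means $C^\infty$.

**Definition 1.** *Gaussian Network.* A network has inputs $X_1,\dots,X_d$, finitely many hidden nodes $U_1,\dots,U_h$, and an output $Y=U_{h+1}$. These are real-valued and obey
$$U_j=\sum_{S\in\mathrm{HypPa}(j)}f_{S\to j}\big((X,U)_S\big)+\sigma_j\varepsilon_j,\qquad \sigma_j>0 .$$
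Each hyperparent $S$ is a set of inputs and earlier nodes, and each *link* $f_{S\to j}$ is continuous. The network has *order* $k$ if every hyperparent has at most $k$ elements.

This is the higher-order additive noise model of Enouen et al. (2025) with some nodes unobserved. We call a network of order one a CAM.

**Definition 2.** *Latent Order.* A network *realizes* $f$ on $D\subseteq\mathbb R^d$ if, for every $x\in D$, setting $X=x$ gives $Y\sim N(f(x),\sigma^2)$. The *latent order* of $f$ on $D$ is the least $k\ge1$ for which a network of order $k$ does so.

The definition is interventional. It therefore also covers hidden common causes of the inputs and the output, since setting the inputs removes the arrows into them.

**Definition 3.** *Analytic in Features.* We say that $f$ is analytic in $m$ features on $D$ if
$$f(x)=F\big(a_1(x_{i_1}),\dots,a_m(x_{i_m})\big)\qquad(x\in D),$$
where each $a_j:\mathbb R\to[-1,1]$ is continuous and $F$ is real-analytic on a neighborhood of $[-1,1]^m$. The indices $i_j$ may repeat.

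## 3 Structure Identifiability

### 3.1 Reduction to Pairs

**Theorem 1.** Every continuous $f:\mathbb R^d\to\mathbb R$ is realized on all of $\mathbb R^d$ by a network of order two with three hidden nodes and smooth links. No hyperparent contains two inputs.

### 3.2 Reduction to Additive Models

**Theorem 2.** Let $f$ be real-analytic on a neighborhood of a box $D\subset\mathbb R^d$. Then $f$ is realized on $D$ by a CAM with $5d+3$ hidden nodes and smooth links.

Up to the choice of features, analyticity is also necessary.

**Theorem 3.** Let $D\subseteq\mathbb R^d$ be nonempty and $f:D\to\mathbb R$. The following are equivalent:

1. $f$ is realized on $D$ by a CAM whose links out of the inputs are bounded on $D$.
2. $f$ is analytic in finitely many features on $D$.

With $m$ features, $5m+3$ hidden nodes suffice. In particular, a continuous function on a compact domain has latent order one if it is analytic in features, and latent order two otherwise.

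**Corollary 1.** Consider a Gaussian ANM on $d$ variables with continuous mechanisms. There is a Gaussian HDAG model of order two, with at most $3d$ hidden variables, that gives the observed variables the same law under every intervention on them, including the empty one. If every mechanism is analytic in features on its whole domain, a CAM with finitely many hidden variables does the same.

**Remark 1.** The hypergraph identifiability result of Enouen et al. (2025, Theorem 3) thus depends essentially on causal sufficiency. If hidden nodes with arbitrary smooth links are allowed, no experiment on the observed variables can establish that a hyperedge with three or more parents is needed.

### 3.3 Irreducible Hyperedges

Call $f$ *additive* if it is a sum of functions of single coordinates.

**Theorem 4.**

(a) A polynomial has latent order one on $\mathbb R^d$ if and only if it is additive.

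(b) The function $\max(x_1,x_2)$ has latent order two on $[0,1]^2$. For $d\ge2$, so does every $f\in C^\infty([0,1]^d)$ outside a meager set.

(c) Suppose that a CAM realizes $f$ on a box and that no hidden node has a hidden parent. Then $f$ is additive on that box.

**Remark 2.** Part (c) concerns the classical Kolmogorov–Arnold architecture. With Gaussian noise, it realizes no interaction at any width. Theorem 2 therefore needs a different construction.

Complete proofs are given in the appendix.

## 4 Construction

The CAM of Theorem 2 has the form
$$
\begin{aligned}
H&=\varepsilon_H,\\
W_0&=\gamma(\Phi(H))+\varepsilon_0,\\
W_i&=\gamma(\Phi(H))+\theta_i(X)+\varepsilon_i\qquad(1\le i\le5d),\\
U&=g_0(\Phi(H))+\textstyle\sum_{i\ge1} g_i(W_i)+\varepsilon_U,\\
Y&=\tfrac{\sigma}{\sqrt3}\big(\psi(U)+\operatorname{arccot}W_0+\varepsilon_Y\big).
\end{aligned}\tag{1}
$$
Here $\Phi$ is the standard normal distribution function, and each $\theta_i$ depends on a single input. The inputs enter only through the Gaussian vector $V=(\theta_i(X)+\varepsilon_i)_{i\le 5d}$. We choose the links in three steps.

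### 4.1 Step 1: Encoding the Inputs

To evaluate a power series in an input $z$ without bias, we seek bounded unbiased estimators of all the powers $z^k$ from finitely many noisy features. Their sizes must grow no faster than $\rho^k$, for a prescribed $\rho>1$.

The features come from the Hénon recurrence $u_{j+1}=u_j^2+\beta u_{j-1}$. Its terms are polynomials of degree $2^j$ in $z$. They are also the values of one entire function at geometrically shrinking arguments, which makes them cheap to estimate together. This linearization is the classical source of Fatou–Bieberbach domains (Rosay and Rudin, 1988), whose slices were used to embed a disc in $\mathbb C^2$ (Stehlé, 1972).

### 4.2 Step 2: Exact Resampling

We turn these estimators into a probability kernel that maps $V$ to a Gaussian with mean proportional to $f(X)$. This is an exact comparison of experiments in the sense of Blackwell (1953). The main difficulty is keeping the kernel nonnegative in the tails. Our use of Bernstein monomials and power series follows the Bernoulli factory literature (Keane and O'Brien, 1994; Nacu and Peres, 2005), where an unlimited supply of independent observations is available.

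### 4.3 Step 3: Exhaustion

The kernel must now be implemented by noisy additive nodes. The root $H$ selects one of infinitely many levels. Each level produces part of the output distribution, and its errors are corrected by later levels. Successive correction of a residual is familiar from proofs of the Kolmogorov–Arnold theorem and from Keane and O'Brien (1994). Here all levels must share the same one-variable links, and the noise can cause one level to be mistaken for another.

Applying this step directly to $X$ in place of $V$ gives Theorem 1.

## 5 Examples

Table 1 compares the order of a mechanism under causal sufficiency with its latent order. The first two rows concern the type of multilinear term used in the experiments of Enouen et al. (2025). A CAM reproduces it exactly on any prescribed box, but no CAM reproduces it everywhere.

*Table 1: Interaction order with and without hidden nodes.*

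| Mechanism | Domain | Without hidden nodes | Latent order | Theorems |
|---|---|---|---|---|
| $x_1x_2x_3$ | $\mathbb R^3$ | 3 | 2 | 1, 4(a) |
| $x_1x_2x_3$ | any box | 3 | 1 | 2 |
| $\sin(x_1+\dots+x_d)$ | $\mathbb R^d$ | $d$ | 1 | 3 |
| $\lvert x_1x_2\rvert$ | $[-1,1]^2$ | 2 | 1 | 3 |
| $\max(x_1,x_2)$ | $[0,1]^2$ | 2 | 2 | 1, 4(b) |

## 6 Conclusion

With hidden variables, the hierarchy of Gaussian higher-order additive models has only two levels. On compact domains, analyticity in one-variable features separates them.

The links we construct are finely tuned and oscillate rapidly, and we give no useful bounds on their derivatives. Our results therefore leave room for identifiability under genericity or quantitative smoothness assumptions. Beyond polynomials, we have not characterized latent order one on unbounded domains when unbounded input links are allowed. The impossibility results also concern interventional distributions, and we have not determined when the observational law alone can be matched.

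## A New Definitions

Write $\varphi$ for the standard normal density. Let $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification, with $\infty+t=\infty$, and let $\widehat{\mathbb R}^n$ be its $n$-th power. Functions that vanish at infinity are extended by zero. Rescaling $Y$ and $f$, we assume from now on that $\sigma^2=3$.

**Definition 4 (Kernel).** A kernel on a space $\mathcal X$ is a jointly continuous function $K:\mathbb R\times\mathcal X\to[0,\infty)$ with $\int K(y\mid v)\,dy=1$ for every $v$.

**Definition 5 (Blur).** Let $\kappa_b$ be the density of $\operatorname{arccot}(b+\varepsilon)$. It equals $\varphi(\cot y-b)/\sin^2y$ on $(0,\pi)$ and zero elsewhere. It is jointly continuous in $(b,y)$ and concentrates at $0$ as $b\to+\infty$.

**Definition 6 (Stage).** A stage consists of $\gamma,g_0\in C^\infty[0,1]$ with $\gamma'>0$, together with $g_1,\dots,g_n,\psi\in C_c^\infty(\mathbb R)$. For $s\in[0,1]$ and $v\in\widehat{\mathbb R}^n$, put
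$$
U=g_0(s)+\sum_{i=1}^n g_i(v_i+\gamma(s))+\varepsilon_U,\qquad
Y_0=\psi(U)+\operatorname{arccot}(\gamma(s)+\varepsilon_0).\tag{2}
$$
The density of $Y_0$ is $J_s(y\mid v)=\mathbb E\,\kappa_{\gamma(s)}(y-\psi(U))$. It is continuous in $(s,y,v)$ and vanishes for $|y|\ge\sup|\psi|+\pi$.

## B Proofs of Theorems

### B.1 Proof of Theorem 1

The first lemma installs a new kernel for $s>a$ while almost preserving the behavior for $s\le a$.

**Lemma 1.** Fix a stage, $a\in[0,1)$, and $B,\eta>0$. Let $T\ge\sup|\psi|$, and let $P$ be a kernel on $\widehat{\mathbb R}^n$ that vanishes for $|y|\ge T$. There is a new stage, marked by tildes, such that:

- $\tilde\gamma,\tilde g_0$ agree with $\gamma,g_0$ on $[0,a]$;
- $\tilde g_1,\dots,\tilde g_n,\tilde\psi$ agree with $g_1,\dots,g_n,\psi$ on $[-B,B]$, and $\sup|\tilde\psi|\le T$;
- at every $(y,v)$,
$$\int_0^a|\tilde J_s-J_s|\,ds+\int_a^1|\tilde J_s-P|\,ds\le\eta.\tag{3}$$

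*Proof. Cells.* Partition $[-R,R)$ into intervals $I_1,\dots,I_{l-1}$ of length $h$, and let $I_0$ be the rest of $\widehat{\mathbb R}$. Say that $\mathbf j\in\{0,\dots,l-1\}^n$ *matches* $v$ if, for some $t\in[0,h]$, we have $v_i+t\in I_{j_i}$ for all $i$.

The function $P$ is uniformly continuous. For $R$ large and $h$ small, there are therefore step densities $p_{\mathbf j}$ on $[-T,T]$ with $|p_{\mathbf j}-P(\cdot\mid v)|\le\eta/8$ whenever $\mathbf j$ matches $v$. Also $P(\cdot\mid v)*\kappa_b\to P(\cdot\mid v)$ uniformly as $b\to\infty$. So we can fix $M>\max(\gamma(1),R+B+1)$ such that
$$|p_{\mathbf j}*\kappa_b-P(\cdot\mid v)|\le\eta/4\quad\text{whenever $b\ge M$ and $\mathbf j$ matches $v$.}\tag{4}$$

Let $C$ bound $P$ and all $\kappa_b$ with $b\in[\gamma(0),M+h]$. Put $\delta=\min\{\eta/(8C),(1-a)/2\}$. Choose a smooth $\tilde\gamma$ with positive derivative that equals $\gamma$ on $[0,a]$ and maps $[a+\delta,1]$ into $[M,M+h]$.

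*Coding.* Let $j(w)$ be the index of the cell containing $w-M$. For a large $L$, define
$$g_0^*(s)=g_0(s)+Ll^n\mathbf 1[s>a],\qquad g_i^*(w)=g_i(w)+Ll^{i-1}j(w).$$
With these links and $\tilde\gamma$, the variable $U$ of (2) becomes $U^*=Lc+U^\circ$, where
$$U^\circ=g_0(s)+\sum_i g_i(v_i+\tilde\gamma(s))+\varepsilon_U .$$
The integer $c\in[0,2l^n)$ encodes both $\mathbf 1[s>a]$ and the index $\mathbf j=(j(v_i+\tilde\gamma(s)))_i$. For $s\ge a+\delta$, this index matches $v$. For $s\le a$, the variable $U^\circ$ is the old $U$.

Let $Q_{\mathbf j}$ be the quantile function of $p_{\mathbf j}$. For each such $c$ and $|t|<L/2$, set
$$
\psi^*(Lc+t)=
\begin{cases}
\psi(t),&c<l^n,\\
Q_{\mathbf j}(Lt \bmod 1),&c\ge l^n,
\end{cases}
$$
and set $\psi^*=0$ elsewhere.

The variable $U^\circ$ is Gaussian with unit variance, and its mean is bounded uniformly in $(s,v)$. As $L\to\infty$, we thus have $\mathbb P(|U^\circ|\ge L/2)\to0$, and $LU^\circ\bmod1$ becomes uniform in total variation. Both limits are uniform in $(s,v)$.

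Fix $L>2B+2$ so large that the law of $\psi^*(U^*)$ is within total variation $\delta$ of the old law of $\psi(U)$ when $s\le a$, and within $\delta$ of $p_{\mathbf j}$ when $s>a$.

*Smoothing.* The functions $\psi^*$ and $g_i^*$, for $i\ge1$, are compactly supported and smooth away from finitely many points. They equal the old links on $[-B-1,B+1]$. Multiply them by smooth cutoffs with values in $[0,1]$ that vanish near these points and equal one on $[-B,B]$. We can arrange that $\psi^*$ changes on a set of measure at most $\delta$, and each $g_i^*$ on a set of measure at most $\delta\min\tilde\gamma'/n$. Smooth $g_0^*$ by changing it only on $(a,a+\delta)$. This defines the new stage.

Fix $v$. There is a set of $s$ of measure at most $2\delta$, containing $(a,a+\delta)$, outside which $\tilde U=U^*$. Outside this set, $\tilde\psi(\tilde U)=\psi^*(U^*)$ with probability at least $1-\delta$, since $U^*$ has density at most one. By (4), the integrand in (3) is then at most $2\delta C+\eta/4$. On the exceptional set it is at most $C$. The total is at most $4\delta C+\eta/4\le\eta$. ∎

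**Lemma 2.** Let $K$ be a strictly positive kernel on either $\widehat{\mathbb R}^n$ or $\mathbb R^n$. There are smooth functions $\gamma,g_0$ on $(0,1)$, smooth functions $g_1,\dots,g_n,\psi$ on $\mathbb R$, and a smooth additive function $\mu$ on $\mathbb R^n$ with the following property. If $s=\Phi(\mu(v)+\varepsilon_H)$, then $Y_0$ in (2) has density $K(\cdot\mid v)$ for every $v\in\mathbb R^n$. For a kernel on $\widehat{\mathbb R}^n$, one can take $\mu=0$.

*Proof. Levels.* We will take $\mu\ge0$. The density of $s$ is then nondecreasing in $s$, and satisfies
$$\omega(s,v)=\exp\big(\mu(v)\Phi^{-1}(s)-\mu(v)^2/2\big)\le\exp\big(\Phi^{-1}(s)^2-\mu(v)^2/4\big).$$
Put $a_k=1-2^{-k}$ and $\pi_k(v)=\int_{a_k}^{a_{k+1}}\omega(s,v)\,ds$ for $k\ge0$. Monotonicity gives $2\pi_k\le\sum_{j\ge k}\pi_j$.

In the compact case, let $\mu=0$ and $\zeta_k=1$. On $\mathbb R^n$, let $\zeta_k(v)=\min\{1,(k+1-|v|)_+\}$. Level $k$ will use the default density $p_0(y)=(1-|y|)_+$ with weight $1-\zeta_k$. The total default weight from level $k$ onward is the locally finite sum
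$$d_k=\sum_{j\ge k}\pi_j(1-\zeta_j).$$
We need the following two properties, the second for all $a\in(0,1)$ and $T>0$:
$$d_0p_0\le K/2,\qquad \sup_{v,\ |y|\le T}\frac{\omega(a,v)}{K(y\mid v)}<\infty.\tag{5}$$

They are immediate in the compact case. On $\mathbb R^n$, write $j=\lceil|v|\rceil+1$ and choose $\mu$ so that
$$\exp\big(\Phi^{-1}(a_j)^2-\mu(v)^2/4\big)\le\tfrac12\min_{|y|\le j}K(y\mid v).$$
This asks $\mu$ to exceed a locally bounded function. It holds for $\mu(v)=\sum_i\mu_0(v_i)$ with $\mu_0\ge0$ smooth and sufficiently large. The first part of (5) follows from $d_0\le\omega(a_j,v)$. The second follows from the last display where $j\ge T$, and from continuity on the remaining bounded set.

*Induction.* We construct stages $J^{(k)}$ whose residuals satisfy
$$r_k:=K-d_kp_0-\int_0^{a_k}\omega J^{(k)}_s\,ds\ \ge\ c_kK\qquad\text{for some }c_k>0.\tag{6}$$
By (5), any stage works for $k=0$.

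Suppose that (6) holds. The function $r_k$ is positive and continuous, and its integral over $y$ is the continuous function
$$m_k=\sum_{j\ge k}\pi_j\zeta_j\ge2\pi_k\zeta_k .$$
By Dini's theorem on the compact support of $\zeta_k$, there is a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ with $\int\chi r_k\,dy\ge\frac23m_k$ on that support. Then
$$P=\zeta_k\frac{\chi r_k}{\int\chi r_k\,dy}+(1-\zeta_k)p_0$$
defines a kernel on $\widehat{\mathbb R}^n$ in both cases.

Fix $T$ as required by Lemma 1, and apply that lemma with $a=a_k$ and $B=k+1$. Since $d_k-d_{k+1}=\pi_k(1-\zeta_k)$, we obtain
$$r_{k+1}\ge r_k-\pi_k\zeta_k\frac{\chi r_k}{\int\chi r_k\,dy}-\eta\,\omega(a_{k+1},v)\,\mathbf 1[|y|\le T+\pi].$$
The second term is at most $\frac34r_k$. By (5), the third is at most $c_kK/8$ once $\eta$ is small. So (6) holds with $c_{k+1}=c_k/8$.

*Limit.* Each link is eventually unchanged on every compact subset of $(0,1)$ or $\mathbb R$, so it has a smooth limit. For fixed $v\in\mathbb R^n$ and fixed values of the noises, the output $Y_0^{(k)}$ eventually equals the output $Y_0$ of the limiting links. For every Borel set $E$, dominated convergence and (6) give
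$$\mathbb P(Y_0\in E)=\lim_k\mathbb P\big(Y_0^{(k)}\in E,\ s\le a_k\big)\le\int_EK(y\mid v)\,dy .$$
Both sides are probability measures in $E$, so they are equal. ∎

*Proof of Theorem 1.* Apply Lemma 2 on $\mathbb R^d$, with $K(\cdot\mid x)$ the density of $N(f(x),2)$. Take
$$
\begin{aligned}
H&=\mu(X)+\varepsilon_H,\qquad W_0=\gamma(\Phi(H))+\varepsilon_0,\\
U&=g_0(\Phi(H))+\textstyle\sum_i g_i\big(X_i+\gamma(\Phi(H))\big)+\varepsilon_U,\\
Y&=\psi(U)+\operatorname{arccot}W_0+\varepsilon_Y .
\end{aligned}
$$
Setting $X=x$ gives $Y\sim N(f(x),3)$. The only hyperparents that are not singletons are the pairs $\{X_i,H\}$. ∎

### B.2 Proof of Theorem 2

**Lemma 3.** For every $\rho>1$, there are a smooth curve $w:[-1,1]\to\mathbb R^2$ and real numbers $b_{k,\alpha}$ such that, for all $k,n\ge0$ and $|z|\le1$,
$$z^k=\sum_{\alpha\in\mathbb N^2}b_{k,\alpha}\,w(z)^\alpha,\qquad \sum_{|\alpha|=n}|b_{k,\alpha}|\le\rho^k\,\frac{24^n}{n!}.$$

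*Proof.* Choose $\lambda\in(0,\frac12]$ so that $\beta=\lambda^2$ satisfies $(1+\beta)/(1-2\beta)\le\rho$. Define polynomials in $z$ by
$$u_{-1}=0,\qquad u_0=(1-2\beta)z,\qquad u_{j+1}=u_j^2+\beta u_{j-1}.\tag{7}$$
If $|u_{j-1}|,|u_j|\le t\le1-2\beta$, then $|u_{j+1}|\le(1-\beta)t$. Hence $u_j\to0$ uniformly on $[-1,1]$.

*Squarefree products.* For finite $S\subset\{0,1,\dots\}$, let $u_S=\prod_{j\in S}u_j$. Give an expression $\sum_Sc_Su_S$ the weight $\sum_S|c_S|(1+\beta)^{|S|}$. We claim that for every $j\ge-1$, the product $u_ju_S$ has an expression of weight at most $(1+\beta)^{|S|+1}$.

This is clear if $j=-1$ or $j\notin S$. Otherwise (7) gives
$$u_ju_S=(u_{j+1}-\beta u_{j-1})\,u_{S\setminus\{j\}},$$
and the claim follows by induction on $|S|$. Consequently $u_0^k$ has an expression of weight at most $(1+\beta)^k$, and
$$z^k=\sum_Sc_{k,S}\,u_S,\qquad\sum_S|c_{k,S}|\le\rho^k.\tag{8}$$

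*Linearization.* Let $A=\operatorname{diag}(\lambda,-\lambda)$. We solve
$$\Psi(Aw)=\Psi(w)^2+\beta\,\Psi(A^{-1}w),\qquad \Psi(w)=w_1+w_2+\sum_{|\alpha|\ge2}\Psi_\alpha w^\alpha .$$
In degree $n=|\alpha|$, the equation reads
$$(-1)^{\alpha_2}(\lambda^n-\lambda^{2-n})\Psi_\alpha=(\Psi^2)_\alpha .$$
This holds trivially for $n=1$. For $n\ge2$ it determines real coefficients recursively, because $\lambda^{2-n}-\lambda^n\ge\frac3{16}2^n$.

Put $t_n=\sum_{|\alpha|=n}|\Psi_\alpha|$. We have $t_n\le12^n/(6\,n!)$, since $t_1=2$ and, inductively,
$$t_n\le\frac{16}{3\cdot2^n}\sum_{0<i<n}t_it_{n-i}\le\frac{16}{3\cdot36}\cdot\frac{12^n}{n!}.$$
So $\Psi$ is entire. Since $\sum_{j\ge0}\lambda^j\le2$, the degree-$n$ coefficients of any product $\prod_{j\in S}\Psi(A^jw)$ have absolute sum at most $24^n/n!$.

*The curve.* The map $w\mapsto(\Psi(w),\Psi(Aw))$ has Jacobian determinant $-2\lambda$ at the origin, so it has a smooth local inverse. For one large $J$, apply this inverse to $(u_J(z),u_{J+1}(z))$, and then apply $A^{-J}$. Call the result $w(z)$.

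The sequences $\Psi(A^jw(z))$ and $u_j(z)$ satisfy the same recurrence and agree at $j=J,J+1$. Since $\beta\ne0$, the recurrence can also be run backwards, so they agree for all $j\ge-1$. Substituting in (8) proves the lemma. ∎

**Lemma 4.** Let $a$ be a smooth map from a compact interval to $\mathbb R^4$, and let $\Lambda>0$. There are a smooth map $\vartheta$ into $\mathbb R^5$, a constant $c$, and continuous functions $h_\xi$ on $\mathbb R^5$, for $\xi\in\mathbb C^4$, such that
$$\mathbb E\,h_\xi(\vartheta(z)+\varepsilon)=e^{\xi\cdot a(z)},\qquad \sup|h_\xi|\le c\,e^{|\xi|^2/\Lambda^2}.$$
Each $h_\xi$ vanishes at infinity and is positive when $\xi$ is real. The map $\xi\mapsto h_\xi$ is continuous in the supremum norm.

*Proof.* Take $R>\max|a|$ and $\vartheta=\Lambda\big(a,\sqrt{R^2-|a|^2}\big)$, so that $|\vartheta|=\Lambda R$ is constant. For $V\sim N(\vartheta,I_5)$ and $b\in\mathbb C^5$, with the bilinear dot product,
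$$\mathbb E\,e^{-|V|^2/2+b\cdot V}=2^{-5/2}\exp\big(b\cdot b/4+b\cdot\vartheta/2-|\vartheta|^2/4\big).$$
Put $b=(2\xi/\Lambda,0)$, $c=2^{5/2}e^{\Lambda^2R^2/4}$, and
$$h_\xi(v)=c\,\exp\big(-|v|^2/2+b\cdot v-b\cdot b/4\big).$$
The maximum of $|h_\xi|$ is attained at $v=\operatorname{Re}b$ and equals $c\,e^{|b|^2/4}$. The other assertions are immediate. ∎

**Lemma 5.** Let $f$ and $D$ be as in Theorem 2. There are a smooth map $\theta:D\to\mathbb R^{5d}$, each coordinate of which depends on one input, and a strictly positive kernel $K$ on $\widehat{\mathbb R}^{5d}$, such that $\mathbb E\,K(\cdot\mid\theta(x)+\varepsilon)$ is the density of $N(f(x),2)$ for every $x\in D$.

*Proof. Coordinates.* For a power series $G=\sum G_\alpha z^\alpha$, write $\|G\|_\rho=\sum|G_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative.

The function $f$ extends holomorphically to a product of open rectangles around the sides of $D$, each symmetric about the real axis. Map each rectangle onto the unit disc by a Riemann map that commutes with conjugation. The sides of $D$ land in $[-r^2,r^2]$ for some $r<1$. Dividing by $r$ gives smooth coordinates $z_i=z_i(x_i)\in[-r,r]$. In them, $f(x)=F(z)$, where $F$ is a real power series with $\|F\|_{\rho^2}<\infty$ for some $\rho>1$.

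Put $M=1+\|F\|_{\rho^2}+\|F\|_{\rho^2}^2$ and $\Lambda=8M/\log\rho$. With $w$ from Lemma 3, apply Lemma 4 on $[-r,r]$ to
$$a(z)=\Big(w(z),\ \log\frac{1+z}2,\ \log\frac{1-z}2\Big).$$
Let $\theta^\circ=(\vartheta(z_1),\dots,\vartheta(z_d))$ and $V\sim N(\theta^\circ,I)$. An *estimator* of a function $G(z)$ will mean a continuous real function $h$ on $\widehat{\mathbb R}^{5d}$ with $\mathbb E\,h(V)=G(z)$ for all $z\in[-r,r]^d$.

*Signed estimators.* Cauchy's formula gives
$$w^\alpha=\frac{\alpha!}{25^{|\alpha|}}\int\tau^{-\alpha}e^{25\,\tau\cdot w}\,d\tau ,$$
where the integral is the average over the torus $|\tau_1|=|\tau_2|=1$. By Lemma 4, after taking real parts, $w(z_i)^\alpha$ has an estimator bounded by $C\,\alpha!\,25^{-|\alpha|}$. It uses only the $i$-th block of $V$. By Lemma 3, $z_i^k$ then has an estimator bounded by
$$C\rho^k\sum_{n\ge0}(24/25)^n=25C\rho^k .$$
The blocks are independent, so estimators from different blocks can be multiplied. We obtain a linear map $\mathcal L$ and a constant $C_1\ge1$ such that $\mathcal LG$ is an estimator of $G$ and
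$$\sup|\mathcal LG|\le C_1\|G\|_\rho.\tag{9}$$

*A positive estimator of the density.* Write
$$E_y=yF-F^2/2=\sum_\alpha e_\alpha z^\alpha,\qquad M_y=M(1+|y|),$$
so that $\|E_y\|_{\rho^2}\le M_y$. With $B_\alpha=|e_\alpha|+e_\alpha z^\alpha$,
$$\varphi(y-F(z))=\varphi(y)\,e^{-\|E_y\|_1}\Big(1+\sum_{j\ge1}\frac1{j!}\sum_{\alpha^1,\dots,\alpha^j}B_{\alpha^1}\cdots B_{\alpha^j}\Big).$$
Let $N=(2M_y+\log(2C_1))/\log\rho$. Split the double sum as $G_y+R_y$, where $G_y$ collects the terms with $\sum_i|\alpha^i|\le N$. Since $\rho^{|\alpha|}\|B_\alpha\|_\rho\le2|e_\alpha|\rho^{2|\alpha|}$, we have
$$\|R_y\|_\rho\le\rho^{-N}e^{2M_y}=\frac1{2C_1}.$$
By (9), $|\mathcal LR_y|\le\frac12$.

Next put $p_i=(1+z_i)/2$ and $q_i=(1-z_i)/2$. Then
$$B_\alpha=|e_\alpha|(p+q)^\alpha+e_\alpha(p-q)^\alpha$$
has nonnegative coefficients as a polynomial in $(p,q)$. Hence $G_y$ is a nonnegative combination of monomials in $(p,q)$ of degree at most $N$. Evaluating at $z=0$ shows that its coefficients sum to at most $2^Ne^{2M_y}$.

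Each of these monomials has the form $\prod_ie^{\xi_i\cdot a(z_i)}$, with $\xi_i$ real and $\sum_i|\xi_i|^2\le N^2$. Lemma 4 therefore gives an estimator $\widehat G_y$ of $G_y$ with
$$0\le\widehat G_y\le c^d\,2^Ne^{2M_y+N^2/\Lambda^2}=\exp\big(y^2/16+O(1+|y|)\big).$$
Thus
$$k(y,v)=\varphi(y)\,e^{-\|E_y\|_1}\big(1+\widehat G_y(v)+\mathcal LR_y(v)\big)$$
is an estimator of $\varphi(y-F(z))$. It is measurable in $y$ and satisfies
$$\tfrac12\varphi(y)e^{-M_y}\le k(y,v)\le C'e^{-y^2/4}.$$

*Normalization.* Let $m(v)=\int k(y,v)\,dy$. This function is continuous, and $\mathbb E\,m(V)=1$. Fix $c_0>0$ and $C_0\ge1$ such that $k\ge c_0$ for $y\in[0,1]$ and $m\le C_0$. Put $t(v)=1-m(v)/C_0$, which lies in $[0,1-c_0/C_0]$. Choose $n\ge1$ with $C_0(1-c_0/C_0)^n\le c_0/C_0$, and define
$$
\begin{aligned}
K^*(y\mid v^1,\dots,v^{n+1})={}&\sum_{j=1}^n\frac{k(y,v^j)}{C_0}\prod_{i<j}t(v^i)\\
&+\Big(k(y,v^{n+1})+\big(1-m(v^{n+1})\big)\mathbf 1_{[0,1]}(y)\Big)\prod_{i\le n}t(v^i).
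\end{aligned}
$$
Its integral over $y$ telescopes to one. It is nonnegative because the term $j=1$ dominates the only possibly negative term. For independent copies $V^1,\dots,V^{n+1}$ of $V$, its expectation is
$$\varphi(y-F)\Big(\sum_{j=1}^nC_0^{-1}(1-C_0^{-1})^{j-1}+(1-C_0^{-1})^n\Big)=\varphi(y-F).$$

*A single observation.* Let $\theta=\sqrt{n+1}\,\theta^\circ$. Take independent standard Gaussian vectors $Z^1,\dots,Z^{n+1}$ with average $\bar Z$, and define
$$K_0(y\mid v)=\mathbb E\,K^*\Big(y\ \Big|\ \big(v/\sqrt{n+1}+Z^j-\bar Z\big)_{j\le n+1}\Big).$$
If $v\sim N(\theta,I)$, the $n+1$ arguments are independent with law $N(\theta^\circ,I)$. Hence $\mathbb E\,K_0(y\mid\theta+\varepsilon)=\varphi(y-F)$.

Each $K_0(\cdot\mid v)$ is a probability density bounded by a fixed multiple of $e^{-y^2/4}$. For each $y$, it is continuous in $v\in\widehat{\mathbb R}^{5d}$ by dominated convergence. Its convolution in $y$ with $\varphi$ is therefore strictly positive and jointly continuous. This convolution is the required kernel $K$. ∎

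*Proof of Theorem 2.* Take $\theta$ and $K$ from Lemma 5, and extend each $\theta_i$ to a bounded smooth function on the line. Apply the compact case of Lemma 2 to $K$, and use the resulting links in (1).

The vector $V=(\theta_i(x)+\varepsilon_i)_i$ is independent of $\varepsilon_H,\varepsilon_0,\varepsilon_U,\varepsilon_Y$. Given $V=v$, the variable $Y-\varepsilon_Y$ is the $Y_0$ of (2), so it has density $K(\cdot\mid v)$. By Lemma 5, its unconditional law is $N(f(x),2)$, and hence $Y\sim N(f(x),3)$. The hidden nodes are $H$, $W_0,\dots,W_{5d}$, and $U$, and every link has one argument. ∎

### B.3 Proof of Theorem 3 and Corollary 1

Suppose first that $f$ is analytic in $m$ features. Apply Theorem 2 to $F$ on $[-1,1]^m$, and compose each input link with the corresponding feature. The composed links are bounded and continuous, and there are $5m+3$ hidden nodes.

Conversely, suppose that a CAM realizes $f$, and fix $x^0\in D$. Let $\theta_{ji}(x_i)$ be the link from $X_i$ to node $j$, minus its value at $x_i^0$, divided by $\sigma_j$. Put $\theta_j(x)=\sum_i\theta_{ji}(x_i)$. Solving the structural equations in order gives
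$$Y=h(\theta(x)+\varepsilon)\tag{10}$$
for a function $h$ that does not depend on $x$.

At $x=x^0$ the output is Gaussian, so $\mathbb E\,h(\varepsilon)^2<\infty$. By the Cauchy–Schwarz inequality and Morera's theorem,
$$F(t)=\mathbb E\big[h(\varepsilon)\,e^{t\cdot\varepsilon-t\cdot t/2}\big]\tag{11}$$
is entire. By a Gaussian change of measure, $f(x)=\mathbb E\,Y=F(\theta(x))$.

If the $\theta_{ji}$ are bounded on $D$, rescale them into $[-1,1]$ and clip them elsewhere. This writes $f$ as an entire function of finitely many features.

On a compact domain, continuous links are automatically bounded. A continuous $f$ on such a domain extends continuously to $\mathbb R^d$, so its latent order is at most two by Theorem 1. This completes the proof of Theorem 3.

For the corollary, replace the mechanism of each non-root variable by a realizing network with its own hidden nodes and noises. The resulting hypergraph is acyclic. Each observed variable is still generated from its original parents and from private independent noise, with the same conditional law. All truncated factorizations therefore agree. ∎

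### B.4 Proof of Theorem 4

**(a)** An additive polynomial needs no hidden nodes. For the converse, note that (10) holds without any boundedness assumption. The data-processing inequality for Kullback–Leibler divergence gives
$$|f(x)-f(x')|\le\sigma\,|\theta(x)-\theta(x')|.$$
If $x$ and $x'$ differ only in coordinate $i$, the right side does not depend on the other coordinates. Then $f(x)-f(x')$ is a bounded polynomial in those coordinates, and so is constant in them. Hence $\partial_i\partial_jf=0$ for all $i\neq j$, and $f$ is additive.

**(b)** Let $A_N(f)$ be the matrix with entries $f(i/N,j/N,0,\dots,0)$ for $0\le i,j\le N$. Let $\mathcal F_m$ be the set of continuous $f$ such that, for all $n,N\ge1$, the matrix $A_N(f)$ is entrywise within $m2^{-n}$ of a matrix of rank at most $(n+1)^m$.

Every $f$ of latent order one lies in some $\mathcal F_m$. Indeed, Section B.3 writes it as an entire function $F$ of $m$ features. Truncating $F$ at degree $n$ costs at most $2^{-n}\|F\|_2$, in the notation of Lemma 5. It leaves at most $(n+1)^m$ monomials, each of which gives a matrix of rank at most one. Now enlarge $m$ so that $m\ge\|F\|_2$.

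Suppose that $\max(x_1,x_2)\in\mathcal F_m$, and take $N=(n+1)^m+1$. Differencing consecutive rows and consecutive columns of $A_N$ gives $-I_N/N$, and this operation does not increase rank. So $I_N/N$ is entrywise within $4m2^{-n}$ of a singular matrix. Comparing operator norms gives $1/N\le4mN2^{-n}$, which fails for large $n$.

Each $\mathcal F_m\cap C^\infty$ is closed in $C^\infty([0,1]^d)$. To see that it has empty interior, take $b\in C_c^\infty(-1,1)$ with $b(0)=1$, put $N=2(n+1)^m$, and define
$$\Delta_n(x)=2^{-n/2}\sum_{i=0}^Nb(Nx_1-i)\,b(Nx_2-i).$$
Since $N$ is polynomial in $n$, we have $\Delta_n\to0$ in $C^\infty$. Moreover, $A_N(\Delta_n)=2^{-n/2}I_{N+1}$.

If both $f$ and $f+\Delta_n$ lay in $\mathcal F_m$, this matrix would be entrywise within $2m2^{-n}$ of a singular matrix. That would give $2^{-n/2}\le2m(N+1)2^{-n}$, which fails for large $n$. So the smooth functions of latent order one form a meager set. All others have latent order two by Theorem 3.

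**(c)** After rescaling the hidden nodes, the network has the form
$$Y=\theta_0(x)+\sum_jg_j(\theta_j(x)+\varepsilon_j)+\sigma_Y\varepsilon_Y,$$
where each $\theta_j$ is continuous and additive. Cramér's theorem (1936) states that if a sum of independent variables is Gaussian, then each summand is Gaussian or constant. So $g_j(t+\varepsilon)$ is Gaussian or constant for every $t$ in the interval $\theta_j(D)$. If this interval is a single point, the term contributes a constant to $f$.

Otherwise, let $m(t)$ and $v(t)$ be the mean and variance of $g_j(t+\varepsilon)$. They extend to entire functions as in (11). For real $\xi$, the identity
$$\exp\big(i\xi m(t)-\xi^2v(t)/2\big)=\int e^{i\xi g_j(u)}\varphi(u-t)\,du$$
holds on an interval, and hence for all $t\in\mathbb C$. The right side has modulus at most $e^{(\operatorname{Im}t)^2/2}$. Thus
$$-2\xi\operatorname{Im}m(t)-\xi^2\operatorname{Re}v(t)\le(\operatorname{Im}t)^2\qquad\text{for all }\xi\in\mathbb R .$$

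Letting $|\xi|\to\infty$ shows that $\operatorname{Re}v\ge0$, so $v$ is constant by Liouville's theorem. Optimizing over $\xi$ then gives $|\operatorname{Im}m(t)|\le\sqrt v\,|\operatorname{Im}t|$. An entire function whose imaginary part grows at most linearly is affine. Each term therefore contributes an affine function of $\theta_j(x)$ to $f(x)=\mathbb E\,Y$, and $f$ is additive. ∎
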